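\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Frequency Division Is Asymptotically Optimal among Scalar Linear Precoders for Detecting a Stationary Gaussian Source with Heterogeneous Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best detection performance that linear compression allows in a large heterogeneous sensor network. Each of $k$ sensors observes $n$ samples of one stationary Gaussian source, through its own filter and in its own stationary Gaussian noise. It sends one linear combination of these samples to a fusion center that knows the model. The noises are independent across sensors. Filters and noise spectra come from a compact family of continuous functions and have a limiting distribution as $k/n\to c\in(0,\infty)$. We obtain three results. {\bf 1)} The optimal miss exponent over \emph{all} linear precoders is the value of a transport problem between sensors and frequencies, and it is approached by giving disjoint bands to groups of similar sensors. The same holds for the whole tradeoff between the two error exponents, for mutual information and, if the source spectrum is positive, for mean square estimation. {\bf 2)} The converse rests on an exact finite-dimensional identity: when the entries of a matrix are charged arbitrary quadratic prices, each of these criteria is maximized by a matrix supported on a matching. The identity fails for general concave criteria, and its proof uses operator monotonicity. {\bf 3)} At a fixed false alarm level, the optimal exponent is approached with $O(\log n)$ instruction bits per sensor and a test that costs $O(k\log k)$ operations.
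\end{abstract}

\section{Introduction}

The nodes of a wireless sensor network can rarely send their raw samples to the fusion center (FC), so the ability of the network to detect a signal depends on how these samples are compressed. Bianchi, Jakubowicz and Roueff \cite{BJR} studied this question for \emph{dumb} sensors, which receive few instructions and transmit a single linear combination of their samples. All their sensors see the same stationary Gaussian source in white noise of the same variance. They computed the error exponent of random precoders, and proved that the best orthogonal strategy is to sample the principal frequencies of the source. They also observed that non-orthogonal precoders can do better, and they left open the optimization over all linear precoders.

In a deployed network, each node sees the source through a different channel and in a different noise. Precoder design then becomes a problem of distributed dimension reduction. The general finite-dimensional estimation version of this problem is NP-hard \cite{LGZ}. The standard methods optimize one sensor at a time, with no guarantee of global optimality \cite{GDV,SGL}, and this remains so for stationary signals and infinite blocks \cite{RV}. For detection over a multiple access channel, \cite{MRG} finds the best scheme among orthogonal ones. The closest solved problems are of two kinds.
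\begin{itemize}
\item The signal-to-noise ratio (SNR) profiles of the nodes are multiples of one another. Viswanath and Anantharam \cite{VA} solved this case by majorization for the sum capacity of CDMA. Fang and Li \cite{FL} gave optimal or near-optimal designs for estimation.
\item The profiles are arbitrary, but every node may occupy all $n$ dimensions. Frequency division then achieves the sum capacity, as shown by Cheng and Verd\'u \cite{CV}.
\end{itemize}
In the second case one may erase the off-diagonal entries of each covariance matrix in the Fourier basis. That step raises the rank and needs a concave criterion. Here each sensor has rank one, and the detection criterion is not concave. To our knowledge, the optimum was unknown even for two types of sensors with general SNR profiles.

We solve the problem for arbitrary continuous profiles, in the large-network regime of \cite{BJR}, with one source and independent noises. Section~\ref{sec:model} describes the model. Section~\ref{sec:LRT} gives the likelihood ratio and defines the frequency division strategies. Section~\ref{sec:exp} begins with the main tool, which reduces a nonconvex optimization over matrices to a bipartite matching (Theorem~\ref{th:match}). It then gives the optimal error exponents and shows that frequency division approaches them (Theorem~\ref{th:exp}). Mutual information and estimation are covered by the same argument (Theorem~\ref{th:est}). Section~\ref{sec:test} presents a fast test (Theorem~\ref{th:test}). All proofs are in the appendices.

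\subsection*{Notations}

We write $M^*$ for the adjoint of $M$, $\|M\|_F$ for its Frobenius norm and $\|M\|_1$ for its trace norm. The relation $M\preceq M'$ means that $M'-M$ is positive semidefinite. A function $g$ is \emph{operator monotone} on an interval if $M\preceq M'$ implies $g(M)\preceq g(M')$ for all Hermitian matrices with spectra in that interval. The functions $-1/p$ and $-1/\sqrt p$ are operator monotone on $(0,\infty)$ \cite[Ch.~V]{Bha}. We set $[x]^+=\max(x,0)$.

\section{The Framework}\label{sec:model}

\subsection{Observation model at the sensor nodes}

The source $x$ is a real, centered, stationary Gaussian process with spectral density $f$, normalized so that $\E\,x(0)^2=\frac1{2\pi}\int_{-\pi}^\pi f$. Sensor $i$ has a \emph{type} $\theta_i$ in a compact metric space $\Theta$. A type $\theta$ specifies the transfer function $h_\theta$ of a real filter and a noise spectral density $\sigma_\theta^2$. For $\tau=0,\dots,n-1$, sensor $i$ observes
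\begin{align*}
H_1&:\quad y_i(\tau)=x_i(\tau)+w_i(\tau),\\
H_0&:\quad y_i(\tau)=w_i(\tau).
\end{align*}
Here $x_i$ is $x$ filtered by $h_{\theta_i}$, and $w_i$ is a centered stationary Gaussian noise with spectral density $\sigma^2_{\theta_i}$. The processes $x,w_1,\dots,w_k$ are independent. We assume the following.
\begin{description}
\item[\bf A1.] {\sl The functions $f(\omega)$, $h_\theta(\omega)$ and $\sigma_\theta(\omega)$ are continuous on $\Theta\times(\R/2\pi\mathbb Z)$, and $\sigma_\theta(\omega)>0$.}
\item[\bf A2.] {\sl As $n\to\infty$, $\frac1n\sum_{i=1}^k\delta_{\theta_i}$ converges weakly to a measure $\nu$ of total mass $c\in(0,\infty)$.}
\end{description}
Thus $k/n\to c$, and no two sensors need be alike. The model of \cite{BJR} has a single type, with $h=1$ and constant $\sigma$. The SNR profile of type $\theta$ is the even function
\[
\gamma(\theta,\omega)=f(\omega)|h_\theta(\omega)|^2/\sigma_\theta^2(\omega).
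\]

\subsection{Constraints on the network}

Sensor $i$ transmits the scalar $\sum_\tau a_i(\tau)y_i(\tau)$. The FC knows $f$ and all the types, and it may choose any real $n\times k$ precoding matrix $A=[\bs a_1,\dots,\bs a_k]$. Our upper bounds put no limit on the signaling needed to install $A$. Our constructions use $O(\log n)$ bits per sensor, the same order as the principal frequencies strategy of \cite{BJR}.

\section{Likelihood Ratio Test}\label{sec:LRT}

\subsection{Expression of the likelihood ratio}

Let $z_i$ be the message of sensor $i$ divided by its standard deviation under $H_0$. Put $\hat a(\omega)=\sum_\tau a(\tau)e^{\rmi\tau\omega}$ and $\psi_\theta=\sqrt f\,h_\theta$. In $L^2=L^2([-\pi,\pi],\rmd\omega/2\pi)$, define
\begin{equation}\label{eq:u}
u(\theta,\bs a)=\psi_\theta\hat a\,/\,\|\sigma_\theta\hat a\|_{L^2}.
\end{equation}
We set $u(\theta,\bs 0)=0$, and for a silent sensor ($\bs a_i=\bs 0$) we let $z_i$ be an independent standard Gaussian variable. Let $U$ have the columns $u(\theta_i,\bs a_i)$, and let $G=U^*U$ be their real Gram matrix. Then $\bs z$ has law $\mathcal N(0,I)$ under $H_0$ and $\mathcal N(0,I+G)$ under $H_1$. We denote these laws by $\bP_0$ and $\bP_1$. The log-likelihood ratio is
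\begin{equation}\label{eq:llr}
\LL=\tfrac12\,\bs z^TG(I+G)^{-1}\bs z-\tfrac12\log\det(I+G).
\end{equation}

\subsection{Performance criteria}

Let $P_M^n(\alpha;A)$ be the infimum of the miss probability over tests based on $\bs z$ whose false alarm probability is at most $\alpha$. We seek the exponential decay rate of
\[
P_M^n(\alpha)=\inf_A P_M^n(\alpha;A).
\]
For $\mu\ge0$ and $0<r<1$, define
\[
\phi_r(\mu)=\frac{\log(1+r\mu)-r\log(1+\mu)}{1-r},\qquad
\phi_1(\mu)=\log(1+\mu)-\frac{\mu}{1+\mu}.
\]
Then $\frac12\Tr\phi_r(G)$ is the R\'enyi divergence of order $r$ of $\bP_0$ from $\bP_1$, and $r=1$ gives the Kullback-Leibler divergence. For all $r\in(0,1]$,
\begin{equation}\label{eq:dphi}
\phi_r'(\mu)=\frac{r\mu}{(1+\mu)(1+r\mu)}.
\end{equation}

\subsection{A family of precoders}

Set $N=n+2\lceil\sqrt n\rceil$ and $\omega_\ell=2\pi\ell/N$ for $0\le\ell<N$.

\begin{definition}[frequency division strategy (FDS)]\label{def:fds}
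An FDS is given by the following data, which do not depend on $n$:
\begin{itemize}
\item a finite partition of $\Theta$ into cells $\Theta_g$, with reference points $\bar\theta_g\in\Theta_g$;
\item disjoint bands $\Delta_g\subset(0,\pi)$, each a finite (possibly empty) union of intervals;
\item a positive step function $\kappa$ on the bands.
\end{itemize}
The values of $\kappa$ are rational, and all endpoints and breakpoints lie in $\pi\mathbb Q$. Number the sensors of cell $g$ by $q=0,\dots,k_g-1$, and let $\zeta_{g1},\dots,\zeta_{gd_g}$ be the frequencies $\omega_\ell$ that lie in $\Delta_g$. Sensor $(g,q)$ uses
\begin{equation}\label{eq:fds}
a_{gq}(\tau)=\sum_{j=1}^{d_g}\kappa(\zeta_{gj})\cos\Big(\zeta_{gj}\tau-\frac{2\pi jq}{k_g}\Big),\qquad 0\le\tau<n.
\end{equation}
\end{definition}

The phases in \eqref{eq:fds} are those of a harmonic frame \cite{GVT}. A sensor needs only $g$, $q$, $k_g$ and a table of fixed size.

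\section{Error Exponents}\label{sec:exp}

\subsection{A matching identity}

Up to edge effects, $G=V^*V$, where $V_{\ell i}$ is the signal amplitude that sensor $i$ collects at frequency $\omega_\ell$. The normalization \eqref{eq:u} constrains a weighted norm of each column of $V$, with weights that differ from one column to the next. Lagrange multipliers for these constraints put a separate price on every entry. The resulting problem is neither concave nor unitarily invariant, but it has an exact solution.

A \emph{matching} is a set of pairs $(\ell,i)$ that uses each row and each column at most once.

\begin{theorem}\label{th:match}
Let $\phi$ be $\phi_r$ for some $r\in(0,1]$, or $\mu\mapsto\log(1+\mu)$. Put $s(p)=\sup_{\mu\ge0}\{\phi(\mu)-p\mu\}$. For all integers $N,k\geq1$ and all prices $p_{\ell i}>0$,
\begin{equation}\label{eq:match}
\max_{V\in\C^{N\times k}}\Big\{\Tr\phi(VV^*)-\sum_{\ell,i}p_{\ell i}|V_{\ell i}|^2\Big\}
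=\max_{\text{matchings }\mathcal M}\ \sum_{(\ell,i)\in\mathcal M}s(p_{\ell i}).
\end{equation}
\end{theorem}

Appendix~\ref{app:match} proves this, together with its version for mean square estimation. Concavity of $\phi$ would not be enough. Take $\phi(\mu)=\min(5\mu,4+\mu,8)$ and
\[
(p_{\ell i})=\begin{pmatrix}1&1/2\\5&1\end{pmatrix},\qquad
V=\begin{pmatrix}\sqrt2&1\\0&\sqrt2\end{pmatrix}.
\]
The eigenvalues of $VV^*$ are $4$ and $1$, so $V$ scores $13-4.5=8.5$. The two full matchings score only $8$ and $6$. The property we use instead is that $s'$ is operator monotone.

\subsection{Case of arbitrary linear precoders}

\begin{definition}[frequency plan]
A frequency plan consists of a Borel set $\Delta\subset[0,\pi]$ and measurable maps $\vartheta:\Delta\to\Theta$ and $t:\Delta\to[0,\infty)$ such that, for every Borel set $B\subset\Theta$,
\begin{equation}\label{eq:plan}
\frac1\pi\int_{\vartheta^{-1}(B)}\rmd\omega\le\nu(B),\qquad
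\frac1\pi\int_{\vartheta^{-1}(B)}t(\omega)\,\rmd\omega\le\nu(B).
\end{equation}
For a function $\phi(\omega,\mu)$, possibly independent of $\omega$, we set
\begin{equation}\label{eq:F}
\F(\phi)=\sup_{\text{plans}}\ \frac1\pi\int_\Delta\phi\big(\omega,\,t(\omega)\gamma(\vartheta(\omega),\omega)\big)\,\rmd\omega.
\end{equation}
\end{definition}

A plan assigns the frequency $\omega$ to the single type $\vartheta(\omega)$, with a load of $t(\omega)$ sensors per dimension. The first constraint says that a group of sensors cannot span more dimensions than it has members. The second says that each sensor supplies one unit of load.

\begin{theorem}\label{th:exp}
Assume {\bf A1} and {\bf A2}. For every $\alpha\in(0,1)$ and every $R>0$,
\begin{align}
\lim_{n\to\infty}-\frac1n\log P_M^n(\alpha)&=\frac12\F(\phi_1),\label{eq:stein}\\
\lim_{n\to\infty}-\frac1n\log P_M^n(e^{-nR})&=\sup_{0<r<1}\Big\{\frac12\F(\phi_r)-\frac{rR}{1-r}\Big\}.\label{eq:hoeff}
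\end{align}
Each of these exponents is approached arbitrarily closely by an FDS. Moreover, for $\phi=\phi_r$ with $r\in(0,1]$,
\begin{equation}\label{eq:dual}
\F(\phi)=\inf\Big\{\frac1\pi\int_0^\pi\rho\,\rmd\omega+\int_\Theta(\beta+\lambda)\,\rmd\nu\Big\},
\end{equation}
where the infimum is over bounded measurable functions $\rho,\beta,\lambda\ge0$ such that
\begin{equation}\label{eq:feas}
\phi\big(\omega,t\gamma(\theta,\omega)\big)\le\rho(\omega)+\beta(\theta)+\lambda(\theta)t
\qquad\text{for all }\theta,\ \omega\text{ and }t\ge0.
\end{equation}
\end{theorem}

The proof occupies Appendices~\ref{app:limit} and~\ref{app:exp}.

\subsection{Information and estimation}

Let $\phi_{\rm inf}(\mu)=\log(1+\mu)$ and $\phi_{\rm est}(\omega,\mu)=f(\omega)\mu/(1+\mu)$. Write $\bs x=[x(0),\dots,x(n-1)]^T$, and let $I(x;\bs z)$ be the mutual information between the whole source process and the messages.

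\begin{theorem}\label{th:est}
Assume {\bf A1} and {\bf A2}. Under $H_1$,
\[
\lim_{n\to\infty}\frac1n\sup_A I(x;\bs z)=\frac12\F(\phi_{\rm inf}).
\]
If in addition $f>0$ everywhere, then
\[
\lim_{n\to\infty}\frac1n\inf_A\E\big\|\bs x-\E[\bs x|\bs z]\big\|^2=\frac1\pi\int_0^\pi f\,\rmd\omega-\F(\phi_{\rm est}).
\]
Each limit is approached arbitrarily closely by an FDS, and \eqref{eq:dual} holds in both cases.
\end{theorem}

This is proved in Appendix~\ref{app:limit}.

\subsection{Special cases and comparisons}

Suppose that $\Theta$ consists of $m$ types with masses $c_g$ and profiles $\gamma_g$. Eliminating $\rho$ from \eqref{eq:dual} shows that the optimal exponent \eqref{eq:stein} equals
\[
\frac12\inf_{\beta_g\ge0,\ \lambda_g>0}\Big\{\sum_gc_g(\beta_g+\lambda_g)
+\frac1\pi\int_0^\pi\max_g\Big[s\Big(\frac{\lambda_g}{\gamma_g(\omega)}\Big)-\beta_g\Big]^+\rmd\omega\Big\},
\]
where $s$ is associated with $\phi_1$ and $s(\infty)=0$. A nonconvex problem in $nk$ variables has thus become a convex problem in $2m$ variables. The multiplier $\beta_g$ is the cost of a dimension for type $g$. It has no counterpart in multiuser water-filling \cite{CV}.

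Now take the single type of \cite{BJR}, with $c<1$. Restricting \eqref{eq:F} to $t\equiv1$ gives back the exponent of the best orthogonal strategy found there, so the whole gain of non-orthogonal precoders comes from varying the load. For one type, classical majorization can replace Theorem~\ref{th:match}. The identity is needed when the profiles are not proportional.

\section{An FDS-based low complexity test}\label{sec:test}

For an FDS, define the nominal SNRs
\begin{equation}\label{eq:mu}
\mu_{gj}=\frac{k_g}{T_g}\,t_{gj}\,\gamma(\bar\theta_g,\zeta_{gj}),\qquad
t_{gj}=\kappa(\zeta_{gj})^2\sigma^2_{\bar\theta_g}(\zeta_{gj}),\qquad T_g=2\sum_jt_{gj}.
\end{equation}
Consider the test that rejects $H_0$ when
\begin{equation}\label{eq:test}
\sum_{g,j}\frac{2\mu_{gj}}{1+\mu_{gj}}\bigg(\frac1{k_g}\Big|\sum_{q=0}^{k_g-1}z_{gq}e^{2\pi\rmi jq/k_g}\Big|^2-1\bigg)>\sqrt{\frac{2k}\alpha}.
\end{equation}
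Once the weights and normalizations are stored, it needs one fast Fourier transform per cell, hence $O(k\log k)$ operations.

\begin{theorem}\label{th:test}
Assume {\bf A1} and {\bf A2}, and let $\alpha\in(0,1)$ and $\epsilon>0$. There is an FDS such that, for all large $n$, the test \eqref{eq:test} has false alarm probability at most $\alpha$ and miss probability at most $\exp\{-n(\frac12\F(\phi_1)-\epsilon)\}$.
\end{theorem}

See Appendix~\ref{app:test} for the proof.

\section{Conclusion}

For one stationary Gaussian source, independent noises and one scalar per sensor, the asymptotically best linear precoders separate the sensors in frequency, however different their channels are. The optimum is given by \eqref{eq:F} and \eqref{eq:dual}, and it can be approached with little signaling. Several sources, spatially correlated noises and nonlinear sensors are outside the scope of these results.

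\appendices

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{th:match}}\label{app:match}

Let $\Phi$ be one of the following functions of an $N\times N$ matrix $X\succeq0$:
\[
\text{(a) }\Tr\phi_r(X),\qquad\text{(b) }\log\det(I+X),\qquad\text{(c) }\Tr[FX(I+X)^{-1}],
\]
where $F=\diag(f_\ell)$ has positive entries. On diagonal matrices, $\Phi(\diag(\mu_\ell))=\sum_\ell\phi^\ell(\mu_\ell)$, where $\phi^\ell(\mu)$ is respectively $\phi_r(\mu)$, $\log(1+\mu)$ and $f_\ell\mu/(1+\mu)$.

\begin{proposition}\label{prop:ineq}
Suppose that the numbers $\rho_\ell,\beta_i,p_{\ell i}\ge0$ satisfy
\begin{equation}\label{eq:hyp}
\phi^\ell(\mu)\le\rho_\ell+\beta_i+p_{\ell i}\mu\qquad\text{for all }\ell,\ i\text{ and }\mu\ge0.
\end{equation}
Then for every $V=[\bs v_1,\dots,\bs v_k]\in\C^{N\times k}$,
\begin{equation}\label{eq:ineq}
\Phi(VV^*)\le\sum_\ell\rho_\ell+\sum_i\beta_i+\sum_{\ell,i}p_{\ell i}|V_{\ell i}|^2.
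\end{equation}
\end{proposition}

The idea is to replace the $k$ diagonal price lists by one non-diagonal price matrix $Q$. We lower $Q$ continuously, in as few directions as the columns still active require, and column $i$ stops being active at time $\beta_i$. The process is analogous to price adjustment in assignment markets \cite{KC}, with operator monotonicity in the role of the gross substitutes condition.

\begin{IEEEproof}
By increasing the parameters slightly and passing to the limit, we may assume that all $\rho_\ell$ and $p_{\ell i}$ are positive. In case (c), substitute $F^{1/2}V$ for $V$ and absorb the factor $f_\ell$ into $p_{\ell i}$. This preserves the form of \eqref{eq:hyp} and \eqref{eq:ineq}, and $\Phi$ becomes $\Phi(X)=\Tr F-\Tr(F^{-1}+X)^{-1}$.

\smallskip\noindent\textsl{Step 1: a conjugate function.}
We exhibit numbers $\bar p_\ell>0$, a $C^1$ function $s$ on $(0,\max_\ell\bar p_\ell]$ and diagonal matrices $\Lambda,\Lambda'$ such that the functions
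\[
S(Q)=\Tr[s(Q)+\Lambda Q+\Lambda'],\qquad s_\ell(p)=s(p)+\Lambda_{\ell\ell}\,p+\Lambda'_{\ell\ell}
\]
have three properties.
\begin{itemize}
\item[(i)] On $(0,\bar p_\ell]$, $s_\ell(p)=\sup_{\mu\geq0}\{\phi^\ell(\mu)-p\mu\}$. Also $s_\ell(\bar p_\ell)=0$, and $s_\ell'<0$ on $(0,\bar p_\ell)$.
\item[(ii)] $\Phi(X)\le S(Q)+\Tr(QX)$ whenever $X\succeq0$ and $0\prec Q\preceq\diag(\bar p_\ell)$.
\item[(iii)] $s'$ is operator monotone.
\end{itemize}

In case (a), take $\Lambda=\Lambda'=0$. By \eqref{eq:dphi}, $\phi_r'$ increases from $0$ on $[0,r^{-1/2}]$ and then decreases to $0$. Hence $\bar p=\max_{\mu>0}\phi_r(\mu)/\mu$ is attained at a point $\mu_*>r^{-1/2}$, where $\phi'_r(\mu_*)=\bar p$. Put $\bar p_\ell=\bar p$. For $p\le\bar p$, the supremum $s(p)$ of $\phi_r(\mu)-p\mu$ is attained at the larger root $m(p)\geq\mu_*$ of $\phi_r'(\mu)=p$. Thus $s'=-m$, and (i) holds. The equation for $m$ can be written
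\[
m=m_0-\frac1{rm},\qquad m_0(p)=\frac1p-1-\frac1r.
\]
Define $m_{j+1}=m_0-1/(rm_j)$. The right-hand side increases with $m_j>0$, and $m_0>m$, so the sequence $m_j$ decreases to the larger fixed point $m$. If $m_j$ is positive and $-m_j$ is operator monotone, then so is $1/m_j$, because inversion reverses the order. By induction, every $-m_j$ is operator monotone. The limit $-m$ is then operator monotone, which is (iii).

In case (b), take $\Lambda=\Lambda'=0$, $\bar p_\ell=1$ and $s(p)=p-1-\log p$. Properties (i) and (iii) are immediate.

To prove (ii) in cases (a) and (b), let $(\mu_j,\bs e_j)$ and $(q_{j'},\bs e'_{j'})$ be orthonormal eigensystems of $X$ and $Q$. Multiply the inequality $\phi(\mu_j)\le s(q_{j'})+q_{j'}\mu_j$ by $|\bs e_j^*\bs e'_{j'}|^2$ and sum over $j$ and $j'$.

In case (c), take $\Lambda=F^{-1}$, $\Lambda'=F$, $\bar p_\ell=f_\ell^2$ and $s(p)=-2\sqrt p$. The supremum in (i) is attained at $\mu=p^{-1/2}-1/f_\ell$, and (iii) holds since $s'(p)=-1/\sqrt p$. With $Y=F^{-1}+X$, property (ii) is the expansion of $\|Y^{-1/2}-Y^{1/2}Q^{1/2}\|_F^2\ge0$.

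\smallskip\noindent\textsl{Step 2: diagonal prices.}
Fix $p_->0$ smaller than all $p_{\ell i}$ and all $\bar p_\ell$. For $b\ge0$ let
\[
p_\ell(b)=\min\{p\in[p_-,\bar p_\ell]:\ s_\ell(p)\le\rho_\ell+b\}.
\]
Since $\rho_\ell>0$, we have $p_\ell(0)<\bar p_\ell$. The curve $p_\ell(b)$ equals $s_\ell^{-1}(\rho_\ell+b)$ until it reaches $p_-$, and is constant afterwards. It is therefore nonincreasing, Lipschitz and piecewise $C^1$, and
\begin{equation}\label{eq:curve}
s_\ell(p_\ell(0))\le\rho_\ell,\qquad s_\ell'(p_\ell(b))\,p_\ell'(b)\in\{0,1\},\qquad p_\ell(\beta_i)\le p_{\ell i}.
\end{equation}
The last inequality is trivial if $p_{\ell i}\ge\bar p_\ell$, and follows from (i) and \eqref{eq:hyp} otherwise. Put $P(b)=\diag(p_\ell(b))$ and $D(b)=-P'(b)\succeq0$.

\smallskip\noindent\textsl{Step 3: the price matrix.}
Let $\Pi(b)$ be the orthogonal projection onto the span of $\{D(b)^{1/2}\bs v_i:\beta_i>b\}$. It is piecewise continuous in $b$. Define
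\[
E(b)=D(b)^{1/2}\,\Pi(b)\,D(b)^{1/2},\qquad Q(b)=P(0)-\int_0^bE(b')\,\rmd b',
\]
and let $Q_\infty=Q(\max_i\beta_i)$. Since $0\preceq E\preceq D$, the matrix $Q(b)$ is nonincreasing and
\begin{equation}\label{eq:order}
0\prec P(b)\preceq Q(b)\preceq P(0).
\end{equation}
For $b<\beta_i$ we have $\bs v_i^*E(b)\bs v_i=\bs v_i^*D(b)\bs v_i$. Integrating and using \eqref{eq:curve},
\begin{equation}\label{eq:cost}
\bs v_i^*Q_\infty\bs v_i\le\bs v_i^*Q(\beta_i)\bs v_i=\bs v_i^*P(\beta_i)\bs v_i\le\sum_\ell p_{\ell i}|V_{\ell i}|^2.
\end{equation}
By (iii) and \eqref{eq:order}, $s'(Q(b))\succeq s'(P(b))$. As $E\succeq0$, for all but finitely many $b$ we get
\begin{align*}
\frac{\rmd}{\rmd b}S(Q(b))&=-\Tr[(s'(Q)+\Lambda)E]\ \le\ -\Tr[(s'(P)+\Lambda)E]\\
&=\Tr\big[\diag\big(s_\ell'(p_\ell)p_\ell'\big)\,\Pi\big]\ \le\ \Tr\Pi\ \le\ \#\{i:\beta_i>b\}.
\end{align*}
Integrating over $b$ gives $S(Q_\infty)\le\sum_\ell\rho_\ell+\sum_i\beta_i$. Now apply (ii) with $X=VV^*$ and $Q=Q_\infty$, and bound $\Tr(Q_\infty VV^*)$ by \eqref{eq:cost}. This yields \eqref{eq:ineq}.
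\end{IEEEproof}

To deduce Theorem~\ref{th:match}, put $W_{\ell i}=\sup_{\mu\geq0}\{\phi^\ell(\mu)-p_{\ell i}\mu\}\ge0$. If $V$ is supported on a matching $\mathcal M$, then $VV^*$ is diagonal, and the best such $V$ scores $\sum_{\mathcal M}W_{\ell i}$. Egerv\'ary's theorem \cite[Ch.~17]{Sch} states that the maximum weight of a matching equals the minimum of $\sum\rho_\ell+\sum\beta_i$ over all $\rho_\ell,\beta_i\ge0$ with $\rho_\ell+\beta_i\ge W_{\ell i}$. By Proposition~\ref{prop:ineq}, no matrix scores more than this minimum. This proves \eqref{eq:match} and its analogue in case (c).

\subsection{Limit of the criteria and proof of Theorem~\ref{th:est}}\label{app:limit}

Let $\phi$ be $\phi_r$, $\phi_{\rm inf}$ or $\phi_{\rm est}$, with $f>0$ in the last case. Let $\Phi$ be the corresponding function (a), (b) or (c), with $F=\diag(f(\omega_\ell))$. Put $J_n(A)=\Tr\phi(G)$ in the first two cases, and $J_n(A)=\E\|\bs x\|^2-\E\|\bs x-\E[\bs x|\bs z]\|^2$ in the third. Since $I(x;\bs z)=\frac12\log\det(I+G)$, Theorem~\ref{th:est} is contained in the next statement.

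\begin{proposition}\label{prop:limit}
Under {\bf A1} and {\bf A2}, $\frac1n\sup_AJ_n(A)\to\F(\phi)$. This limit is approached arbitrarily closely by an FDS, and \eqref{eq:dual} holds.
\end{proposition}

Below, $C$ denotes constants that depend only on the model. Each $\phi$ vanishes at $\mu=0$, is nondecreasing and $C$-Lipschitz in $\mu$, and is at most $C\log(1+\mu)$.

\begin{IEEEproof}
\textsl{Step 1: sampling.}
For a continuous function $u$, let $\mathsf Su=N^{-1/2}(u(\omega_\ell))_{\ell}\in\C^N$. For $\bs a\in\R^N$ put
\[
\bs v(\theta,\bs a)=\mathsf S(\psi_\theta\hat a)\,/\,\|\mathsf S(\sigma_\theta\hat a)\|,\qquad \bs v(\theta,\bs 0)=\bs 0.
\]
Pad the precoders with zeros, and let $V$ have the columns $\bs v(\theta_i,\bs a_i)$. By Lemma~\ref{lem:samp}, uniformly in $A$,
\begin{equation}\label{eq:samp}
J_n(A)=\Phi(VV^*)+o(n),\qquad\|G-V^*V\|_1=o(n).
\end{equation}
By construction,
\begin{equation}\label{eq:weights}
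|V_{\ell i}|^2=\gamma(\theta_i,\omega_\ell)\,e_{\ell i},\qquad\text{where } e_{\ell i}\ge0\text{ and }\textstyle\sum_\ell e_{\ell i}\le1.
\end{equation}

\smallskip\noindent\textsl{Step 2: finitely many types.}
Fix $\eta\in(0,1)$. Partition $\Theta$ into finitely many cells $\Theta_g$ with $\nu$-null boundaries, on each of which $\psi_\theta$, $\sigma_\theta$ and $\gamma(\theta,\cdot)$ vary by at most $\eta$ in sup norm. By {\bf A2}, $k_g/n\to c_g=\nu(\Theta_g)$. Choose $\bar\theta_g\in\Theta_g$ and write $\gamma_g=\gamma(\bar\theta_g,\cdot)$.

Let $\F'$ be the value \eqref{eq:F} for the measure $\nu'=\sum_gc_g\delta_{\bar\theta_g}$. A plan for $\nu'$ consists of a load $t$ and disjoint bands $\Delta_g$, one for each cell with $c_g>0$, such that
\begin{equation}\label{eq:fin}
\frac1\pi\int_{\Delta_g}\rmd\omega\le c_g,\qquad\frac1\pi\int_{\Delta_g}t\,\rmd\omega\le c_g.
\end{equation}
Its value is an $L^1$-continuous function of the functions $t\mathbf 1_{\Delta_g}$. By shrinking the bands and the load slightly and then approximating, we see that $\F'$ is approached by \emph{step plans}. In these, the bands are finite unions of intervals, $t$ is a positive step function, and the inequalities \eqref{eq:fin} are strict.

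A plan for $\nu$ gives a plan for $\nu'$ when each type is replaced by its reference point. Conversely, take a step plan for $\nu'$. On each interval of $\Delta_g$ where $t$ is constant, choose a measurable map $\vartheta$ into $\Theta_g$ that sends the uniform law to $\nu(\cdot\cap\Theta_g)/c_g$. Such a map exists because $\Theta$ is a compact metric space, and the result satisfies \eqref{eq:plan}. Since $\frac1\pi\int_\Delta t\le c$, both operations change the value by at most $C\eta$. Hence
\begin{equation}\label{eq:FF}
|\F(\phi)-\F'|\le C\eta.
\end{equation}

\smallskip\noindent\textsl{Step 3: multipliers.}
We use Lyapunov's convexity theorem as is done for spectrum allocation in \cite{LZ}. To each choice of disjoint bands and integrable load, feasible or not, attach the vector formed by its value and by the left-hand sides of \eqref{eq:fin}. This vector is the integral of a vector-valued function on $[0,\pi]$. Given two such functions $Z_1,Z_2$ and $\delta\in[0,1]$, Lyapunov's theorem provides a set $B$ with $\int_B(Z_1-Z_2)=\delta\int_0^\pi(Z_1-Z_2)$. Using the first choice on $B$ and the second outside $B$ shows that the set of these vectors is convex.

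Empty bands satisfy \eqref{eq:fin} strictly. The separation theorem therefore gives $\beta_g,\lambda_g\ge0$ such that, for every choice of bands and load,
\begin{equation}\label{eq:lagr}
\frac1\pi\sum_g\int_{\Delta_g}\big[\phi(\omega,t\gamma_g)-\beta_g-\lambda_gt\big]\rmd\omega+\sum_gc_g(\beta_g+\lambda_g)\le\F'.
\end{equation}
Define the even function
\[
\rho(\omega)=\max_{g:\,c_g>0}\ \sup_{t\ge0}\ \big[\phi(\omega,t\gamma_g(\omega))-\beta_g-(\lambda_g+\eta)t\big]^+.
\]
As $\phi$ grows at most logarithmically, $t$ can be restricted to a bounded interval, so $\rho$ is continuous. Inserting piecewise constant near-maximizers in \eqref{eq:lagr} gives $\frac1\pi\int_0^\pi\rho+\sum_gc_g(\beta_g+\lambda_g)\le\F'$.

On a cell with $c_g>0$, set $\beta(\theta)=\beta_g$ and $\lambda(\theta)=\lambda_g+C\eta$. On the other cells, set $\beta=0$ and $\lambda=C$. For $C$ large enough, $(\rho,\beta,\lambda)$ satisfies \eqref{eq:feas}, and by \eqref{eq:FF},
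\begin{equation}\label{eq:near}
\frac1\pi\int_0^\pi\rho\,\rmd\omega+\int(\beta+\lambda)\,\rmd\nu\le\F(\phi)+C\eta.
\end{equation}
On the other hand, integrating \eqref{eq:feas} along a plan and using \eqref{eq:plan} shows that every feasible triple costs at least $\F(\phi)$. Since $\eta$ is arbitrary, \eqref{eq:dual} follows.

\smallskip\noindent\textsl{Step 4: upper bound.}
Take the triple of Step~3, and put $\rho_\ell=\rho(\omega_\ell)$, $\beta_i=\beta(\theta_i)$ and $p_{\ell i}=\lambda(\theta_i)/\gamma(\theta_i,\omega_\ell)$. Where $\gamma$ vanishes, $V_{\ell i}=0$ and we let $p_{\ell i}$ be the Lipschitz constant of $\phi$. Then \eqref{eq:feas} implies \eqref{eq:hyp}. Proposition~\ref{prop:ineq} and \eqref{eq:weights} give, for every $A$,
\[
\Phi(VV^*)\le\sum_\ell\rho(\omega_\ell)+\sum_i\big(\beta(\theta_i)+\lambda(\theta_i)\big).
\]
Divided by $n$, the right-hand side converges to the left-hand side of \eqref{eq:near}. Using \eqref{eq:samp} and letting $\eta\to0$, we get $\limsup\frac1n\sup_AJ_n(A)\le\F(\phi)$.

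\smallskip\noindent\textsl{Step 5: performance of an FDS.}
Take a step plan for $\nu'$ with value larger than $\F'-\eta$. After a small perturbation, which keeps this property and the strict inequalities \eqref{eq:fin}, we may assume that $t=\kappa^2\sigma_{\bar\theta_g}^2$ on $\Delta_g$, with $\kappa$ and the bands as in Definition~\ref{def:fds}. Consider the corresponding FDS. The quantities $2d_g/n$ and $T_g/n$ converge to the left-hand sides of \eqref{eq:fin}. So for large $n$, every cell with a nonempty band has $2d_g<k_g$ and $T_g<k_g$.

Let $\bs a^0_{gq}\in\R^N$ be given by \eqref{eq:fds} for $0\le\tau<N$, and let $V_0$ have the columns $\bs v(\bar\theta_g,\bs a^0_{gq})$. On the grid, $\hat a^0_{gq}$ equals $\frac N2\kappa(\zeta_{gj})e^{\pm2\pi\rmi jq/k_g}$ at $\pm\zeta_{gj}$ and vanishes elsewhere. Hence the row of $V_0$ at frequency $\pm\zeta_{gj}$ is supported on cell $g$, where it equals, up to a constant phase,
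\begin{equation}\label{eq:rows}
\sqrt{\mu_{gj}/k_g}\,\big(e^{\pm2\pi\rmi jq/k_g}\big)_{0\le q<k_g},
\end{equation}
with $\mu_{gj}$ as in \eqref{eq:mu}. All other rows vanish. The integers $\pm j$ are distinct modulo $k_g$, so the rows are orthogonal and $V_0V_0^*$ is diagonal. Since $\mu_{gj}\ge t(\zeta_{gj})\gamma_g(\zeta_{gj})$, convergence of Riemann sums gives
\begin{equation}\label{eq:ach}
\liminf\frac1n\Phi(V_0V_0^*)=\liminf\frac2n\sum_{g,j}\phi(\zeta_{gj},\mu_{gj})\ge\F'-\eta\ge\F(\phi)-C\eta.
\end{equation}

It remains to restore the true types and the true length. Within a cell, $\|\bs a^0_{gq}\|$ does not depend on $q$, and $\sum_qa^0_{gq}(\tau)^2$ does not depend on $\tau$. Therefore
\[
\sum_q\frac{\|\bs a^0_{gq}-\bs a_{gq}\|^2}{\|\bs a^0_{gq}\|^2}=k_g\frac{N-n}N=o(n).
\]
By \eqref{eq:vlip},
\begin{equation}\label{eq:VV0}
\|V-V_0\|_F\le(C\eta+o(1))\sqrt n.
\end{equation}
Lemma~\ref{lem:pert}, \eqref{eq:samp} and \eqref{eq:ach} now show that this FDS has $\liminf J_n/n\ge\F(\phi)-C\eta$.
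\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:exp}}\label{app:exp}

Formula \eqref{eq:dual} is part of Proposition~\ref{prop:limit}. The rest follows from the classical change of measure \cite{Bla}, which we carry out because it must be uniform in $A$. Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $G$ and put $D_r=\frac12\Tr\phi_r(G)$. Note that $\Tr G\le k\max\gamma\le Cn$.

\subsubsection{Fixed level}
By \eqref{eq:llr}, under $\bP_0$ the variable $\LL$ has mean $-D_1$ and variance at most $k/2$. The likelihood ratio test with threshold $\xi=-D_1+\sqrt{k/\alpha}$ has level at most $\alpha$ by Chebyshev's inequality, and its miss probability is $\bP_1(\LL\le\xi)\le e^\xi$.

Conversely, let $\mathcal B$ be an acceptance region with $\bP_0(\mathcal B)\ge1-\alpha$, and put $\xi'=-D_1-\sqrt{k/(1-\alpha)}$. Then
\[
\bP_1(\mathcal B)\ge e^{\xi'}\,\bP_0(\mathcal B\cap\{\LL\ge\xi'\})\ge e^{\xi'}(1-\alpha)/2.
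\]
Thus $-\log P_M^n(\alpha;A)=D_1+O(\sqrt n)$ uniformly in $A$. Proposition~\ref{prop:limit} gives \eqref{eq:stein} and shows that an FDS approaches it.

\subsubsection{Exponentially small level}
Let $K(R)$ be the right-hand side of \eqref{eq:hoeff}. This function is nonnegative, finite and convex, hence continuous on $(0,\infty)$. For $0<r<1$ we have $\E_0e^{(1-r)\LL}=\E_1e^{-r\LL}=e^{-(1-r)D_r}$. By Markov's inequality, the threshold $nR/(1-r)-D_r$ gives level at most $e^{-nR}$ and
\[
-\log P_M^n(e^{-nR};A)\ge D_r-\frac{r}{1-r}\,nR.
\]
By Proposition~\ref{prop:limit}, an FDS approaches $K(R)$.

For the converse, let $\mathbb Q_r$ have density proportional to $e^{(1-r)\LL}$ with respect to $\bP_0$. In the eigenbasis of $G$, it has independent centered Gaussian coordinates with variances $(1+\mu_j)/(1+r\mu_j)$. Writing $\mathrm{KL}$ for the Kullback-Leibler divergence, we have
\begin{equation}\label{eq:tilt}
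\mathrm{KL}(\mathbb Q_r\|\bP_1)=D_r-\frac r{1-r}\mathrm{KL}(\mathbb Q_r\|\bP_0)=\frac12\sum_j\phi_1(r\mu_j)\le Crn.
\end{equation}
Under $\mathbb Q_r$, the variances of $\log(\rmd\mathbb Q_r/\rmd\bP_0)$ and $\log(\rmd\mathbb Q_r/\rmd\bP_1)$ are at most $k/(2r^2)$ and $k/2$ respectively.

Fix $0<\epsilon<\min(R,1)$. Let $r$ be the smallest number in $[\epsilon,1)$ such that $\mathrm{KL}(\mathbb Q_r\|\bP_0)\le n(R-\epsilon)$. It exists because this divergence is continuous in $r$ and vanishes at $r=1$. Let $\mathcal B$ satisfy $\bP_0(\mathcal B^c)\le e^{-nR}$. Splitting according to whether $\log(\rmd\mathbb Q_r/\rmd\bP_0)$ exceeds $n(R-\epsilon/2)$ gives
\[
\mathbb Q_r(\mathcal B^c)\le e^{-n\epsilon/2}+\frac{2k}{\epsilon^4n^2}\le\frac14
\]
for large $n$, uniformly in $A$. A second use of Chebyshev's inequality yields
\[
\bP_1(\mathcal B)\ge\tfrac14\exp\big\{-\mathrm{KL}(\mathbb Q_r\|\bP_1)-\sqrt k\big\}.
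\]
If $r=\epsilon$, the divergence in this bound is at most $C\epsilon n$ by \eqref{eq:tilt}. Otherwise $\mathrm{KL}(\mathbb Q_r\|\bP_0)=n(R-\epsilon)$, and the divergence equals $D_r-\frac r{1-r}n(R-\epsilon)$.

By \eqref{eq:dphi}, $|\phi_r(\mu)-\phi_{r'}(\mu)|\le|r-r'|\mu$. So the functions $r\mapsto\frac1n\sup_AD_r$ have a common Lipschitz constant, and their convergence to $\frac12\F(\phi_r)$ is uniform in $r$. We conclude that
\[
\limsup-\frac1n\log P_M^n(e^{-nR})\le\max\{C\epsilon,\ K(R-\epsilon)\}.
\]
Letting $\epsilon\to0$ proves \eqref{eq:hoeff}.

\subsection{Proof of Theorem~\ref{th:test}}\label{app:test}

Use the FDS built in Step~5 of Appendix~\ref{app:limit} for $\phi=\phi_1$. Put $G_0=V_0^*V_0$ and $M=G_0(I+G_0)^{-1}$. By \eqref{eq:rows}, these matrices are real, and \eqref{eq:test} reads $\bs z^TM\bs z>\xi$ with $\xi=\Tr M+\sqrt{2k/\alpha}$. Under $H_0$ this statistic has mean $\Tr M$ and variance at most $2k$, so the level is at most $\alpha$. Under $H_1$, Markov's inequality gives
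\[
\bP_1(\bs z^TM\bs z\le\xi)\le e^{\xi/2}\det\big(I+M^{1/2}(I+G)M^{1/2}\big)^{-1/2}.
\]
Since $0\preceq M\preceq I$, replacing $G$ by $G_0$ changes the log-determinant by at most $\|G-G_0\|_1$ (Lemma~\ref{lem:pert}), and turns it into $\log\det(I+G_0)$. By \eqref{eq:samp}, \eqref{eq:VV0} and Lemma~\ref{lem:pert}, $\|G-G_0\|_1\le(C\eta+o(1))n$. Hence
\[
-\log\bP_1(\bs z^TM\bs z\le\xi)\ge\tfrac12\Tr\phi_1(G_0)-(C\eta+o(1))n.
\]
The theorem follows from \eqref{eq:ach} by taking $\eta$ small enough.

\section{Technical lemmas}

Put $L=\lceil\sqrt n\rceil$. The map $\mathsf S$ is unitary from the span of $\{e^{\rmi\tau\omega}:-L\le\tau<n+L\}$ onto $\C^N$. We use it to identify $\C^N$ with that subspace of $L^2$, and we extend $F$ by zero on the orthogonal complement. All the vectors $u(\theta,\bs a)$ and $\bs v(\theta,\bs a)$ have squared norm at most $\max\gamma$.

\begin{lemma}\label{lem:pert}
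If $g$ is $1$-Lipschitz on $[0,\infty)$ with $g(0)=0$, and $X,X'\succeq0$ have finite rank, then $|\Tr g(X)-\Tr g(X')|\le\|X-X'\|_1$. If $U$ and $V$ each have $k$ columns of norm at most $C$, then $\|U^*U-V^*V\|_1$ and $|\Phi(UU^*)-\Phi(VV^*)|$ are at most $C'\sqrt k\,\|U-V\|_F$, where $C'$ depends only on $C$ and $\max f$.
\end{lemma}
\begin{IEEEproof}
The $\ell^1$ distance between the ordered eigenvalues of $X$ and $X'$ is at most $\|X-X'\|_1$, by Lidskii's theorem \cite[Ch.~III]{Bha}. This gives the first claim. Next, both $\|U^*U-V^*V\|_1$ and $\|UU^*-VV^*\|_1$ are at most $(\|U\|_F+\|V\|_F)\|U-V\|_F$, which settles cases (a) and (b). In case (c), use in addition
\[
X(I+X)^{-1}-X'(I+X')^{-1}=(I+X')^{-1}(X-X')(I+X)^{-1}.
\]
\end{IEEEproof}

\begin{lemma}\label{lem:samp}
Under {\bf A1} and {\bf A2}, the estimates \eqref{eq:samp} hold uniformly in $A$. Moreover, if $\bs a\neq\bs 0$ and $\bs a'$ belong to $\R^N$, and $\psi_\theta-\psi_{\theta'}$ and $\sigma_\theta-\sigma_{\theta'}$ have sup norm at most $\eta$, then
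\begin{equation}\label{eq:vlip}
\|\bs v(\theta,\bs a)-\bs v(\theta',\bs a')\|\le C\big(\eta+\|\bs a-\bs a'\|/\|\bs a\|\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For any vectors $x,x'$ and nonzero vectors $y,y'$,
\begin{equation}\label{eq:ratio}
\Big\|\frac{x}{\|y\|}-\frac{x'}{\|y'\|}\Big\|\le\frac1{\|y\|}\Big(\|x-x'\|+\frac{\|x'\|}{\|y'\|}\|y-y'\|\Big).
\end{equation}
Since $\|\mathsf S\hat a\|=\|\hat a\|_{L^2}=\|\bs a\|$ and $\sigma_\theta$ is bounded below, this proves \eqref{eq:vlip} when $\bs a'\neq\bs 0$. The case $\bs a'=\bs 0$ is trivial.

By {\bf A1} and compactness, the Fej\'er means of degree $L$ of $\psi_\theta$ and $\sigma_\theta$ converge to these functions uniformly in $(\theta,\omega)$. Let $\bs a\in\R^n$. By \eqref{eq:ratio}, replacing the two functions by their Fej\'er means changes $u(\theta,\bs a)$ and $\bs v(\theta,\bs a)$ by $o(1)$, uniformly in $(\theta,\bs a)$. After the replacement, the products with $\hat a$ lie in the subspace on which $\mathsf S$ is unitary, so the two vectors coincide. Thus $\|U-V\|_F=o(\sqrt n)$ uniformly in $A$. Lemma~\ref{lem:pert} gives $\|G-V^*V\|_1=o(n)$ and $\Phi(UU^*)=\Phi(VV^*)+o(n)$.

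In cases (a) and (b), $J_n(A)=\Phi(UU^*)$ and we are done. In case (c), put $\chi_\tau=\sqrt f\,e^{\rmi\tau\omega}$ and $F'=\sum_{\tau=0}^{n-1}\chi_\tau\chi_\tau^*$. Gaussian conditioning gives
\[
J_n(A)=\sum_{\tau=0}^{n-1}\chi_\tau^*U(I+G)^{-1}U^*\chi_\tau=\Tr\big[F'\,UU^*(I+UU^*)^{-1}\big].
\]
The same Fej\'er argument shows that $\|\chi_\tau-\mathsf S\chi_\tau\|=o(1)$ uniformly in $0\le\tau<n$. Also $\sum_{\tau=0}^{N-1}(\mathsf S\chi_\tau)(\mathsf S\chi_\tau)^*=F$ and $N-n=o(n)$. Hence $\|F'-F\|_1=o(n)$, and $J_n(A)=\Phi(UU^*)+o(n)$.
\end{IEEEproof}

\end{document}
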